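# A Short Proof that Sequential Tree-to-Word Transducers Are Learnable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laurence, Lemay, Niehren, Staworko and Tommasi proved that sequential top-down tree-to-word transducers (STWs) are learnable with abstain from polynomial time and data. We give a short and self-contained proof. First, we obtain the earliest normal form and the Myhill-Nerode characterization together, from two lemmas about moving a single letter. Next, we describe a learner that can also be run on the whole target transformation. Finally, we obtain a characteristic sample of quadratic cardinality by keeping a few witnesses for each step of that run.

## 1 Introduction

A program that prints a syntax tree or serializes a document computes a function from trees to words, and one would like to infer such functions from examples. Sequential top-down tree-to-word transducers (STWs) are a basic model for them. At each node, an STW concatenates constant words with the outputs of the children, taken in order. Inference is difficult because an output word does not show which node produced which letter.

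Laurence, Lemay, Niehren, Staworko and Tommasi [9] showed that STWs can nevertheless be learned, in a variant of Gold's model [5] where the domain is given and the learner may abstain. Longer accounts appear in [7, 10]. We know of no independent proof, and our comparisons refer to the text of [9].

That proof has three layers. It imports from [8] a procedure that turns any STW into an *earliest* one. It then derives a Myhill-Nerode theorem. Finally, it describes characteristic samples by four conditions, indexed by minimal paths and minimal contexts, and shows that these conditions are inherited when a sample is decomposed. This last step needs an analysis of how longest common prefixes behave when words are appended on the right.

We replace the first and third layers. No transducer has to be normalized. Every residual arises from a state of the given transducer by adding and removing letters at the ends of its outputs, and these operations produce only finitely many reduced transformations. No structural description of characteristic samples is needed either. We run the learner on the infinite target and keep the examples that witness its steps, so that any sample containing them forces the same run. This proves both the Myhill-Nerode theorem and the learning theorem of [9] (Theorems 6 and 9 there), without using any earlier result.

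The statements, and the notions of decomposition and residual, come from [8, 9]. Our Algorithm 1 is a rearrangement of the decomposition procedure of [9]. Earliest forms go back to word transducers [3], and states are merged as in [13, 11, 9]. Pushing words through states, and the role that periodicity plays in it, appear in [8] and in the work on linear transducers [1, 2]. Recording the examples that a learner uses is an idea of Goldman and Mathias [6]; see also [4]. The elementary fact that two words witness a longest common prefix is also used in [12]. Our contribution is the shorter argument built from these ingredients.

## 2 Sequential tree-to-word transducers

**Words and Trees** Let $\Delta$ be a finite alphabet. For a nonempty $L\subseteq\Delta^*$, we write $lcp(L)$ and $lcs(L)$ for its longest common prefix and suffix. Thus $lcp(uL)=u\cdot lcp(L)$ and $lcs(Lv)=lcs(L)\cdot v$. If $w=uv$, then $u^{-1}w=v$ and $wv^{-1}=u$.

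Let $T_\Sigma$ be the set of trees over a finite ranked alphabet $\Sigma$. A node is identified by its *path*, the sequence of pairs $(f,i)$, read "go to the $i$-th child of an $f$-node", that leads to it from the root. Tuples $\vec t=(t_1,\dots,t_k)$ of trees are ordered by size and then lexicographically. We write $\vec s\,[i\leftarrow t]$ for the tuple $\vec s$ with $s_i$ replaced by $t$.

**Transformations** A *$k$-ary transformation* is a nonempty partial function $F$ from $T_\Sigma^k$ to $\Delta^*$. We identify it with its graph, whose elements are called *examples*. A $0$-ary transformation is a word. The letters $\rho,\sigma,\tau$ denote unary transformations.

We abbreviate $lcp(ran(F))$ to $lcp(F)$, and likewise for $lcs$. We call $F$ *reduced* if $lcp(F)=lcs(F)=\varepsilon$. The operations $uF$, $Fu$, $u^{-1}F$ and $Fu^{-1}$ act on every value. The product $u_0\sigma_1u_1\cdots\sigma_ku_k$ is the $k$-ary transformation
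$$\vec t\ \mapsto\ u_0\,\sigma_1(t_1)\,u_1\cdots\sigma_k(t_k)\,u_k$$
with domain $dom(\sigma_1)\times\dots\times dom(\sigma_k)$. A *root symbol* of $\sigma$ is a symbol $f$ that labels the root of some tree in $dom(\sigma)$. For such an $f$ we put $\sigma^f(\vec t\,)=\sigma(f(\vec t\,))$.

**Transducers** An STW $M=(\Sigma,\Delta,Q,init,\delta)$ has a finite set $Q$ of states and an initial rule $init=v_0q_0v_1$. For each $q\in Q$ and each $k$-ary $f\in\Sigma$, it has at most one rule $\delta(q,f)=u_0q_1u_1\cdots q_ku_k$. Here the $q_i$ are states and the $u_i,v_i$ are words. The semantics is given by $[\![M]\!]=v_0[\![M]\!]_{q_0}v_1$ and
$$[\![M]\!]_q(f(t_1,\dots,t_k))=u_0\,[\![M]\!]_{q_1}(t_1)\,u_1\cdots[\![M]\!]_{q_k}(t_k)\,u_k,$$
where the left side is defined exactly when the rule exists and the right side is defined. The size of $M$ is its number of states plus the total length of its rules. We write $\mathcal{STW}$ for the class of transformations $[\![M]\!]$.

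We assume that every state has a nonempty domain, since other states can be deleted in polynomial time along with the rules that mention them. We leave aside the empty function, which a learner recognizes from the given domain alone.

A *deterministic top-down tree automaton* (DTA) $D$ is an STW without output. We write $L(D)$ for its domain and $L(d)$ for the domain of a state $d$. The relation $L(d)=L(d')$ is the greatest relation in which related states have rules for the same symbols, with pairwise related successors. It is therefore computed in polynomial time by repeatedly deleting pairs that violate this condition.

**Earliest Transducers** Following [8], $M$ is *earliest* (an eSTW) if

- **(E₁)** every $[\![M]\!]_q$ is reduced, and
- **(E₂)** $lcp([\![M]\!]_{q_i}u_i\cdots[\![M]\!]_{q_k}u_k)=\varepsilon$ for every rule $u_0q_1u_1\cdots q_ku_k$, including the initial one, and every $1\le i\le k$.

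## 3 A Direct Proof of the Myhill-Nerode Theorem

**Decomposition** A *decomposition* of a $k$-ary transformation $F$ is a factorization $F=u_0\tau_1u_1\cdots\tau_ku_k$ such that
$$lcs(\tau_i)=\varepsilon\quad\text{and}\quad lcp(\tau_iu_i\cdots\tau_ku_k)=\varepsilon\qquad(1\le i\le k).\tag{1}$$
Its *components* $\tau_i$ are reduced. Hence an STW in which every state occurs on a right-hand side is earliest exactly when all its rules become decompositions on replacing each $q$ by $[\![M]\!]_q$.

Our definition makes explicit that $dom(F)$ is a product. This is automatic for transducers, but Theorem 5 needs it to exclude transformations such as $\{(f(a,a),\varepsilon),(f(b,b),\varepsilon)\}$.

Every unary $\sigma$ has the decomposition $u_0\,Core(\sigma)\,u_1$, where $u_0=lcp(\sigma)$, $u_1=lcs(u_0^{-1}\sigma)$ and $Core(\sigma)=u_0^{-1}\sigma u_1^{-1}$. For general $k$ we use the following procedure. It is a polynomial algorithm when $F$ is finite, and a mathematical definition when $F$ is infinite.

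**Algorithm 1** $\mathsf{cut}(F)$, for a $k$-ary transformation $F$

1. $\vec s:=\min dom(F)$.
2. $\alpha_i:=lcp\{F(\vec t\,)\mid \vec t\in dom(F),\ t_j=s_j\text{ for all }j<i\}$, for $1\le i\le k+1$.
3. $\beta_i:=lcs\{\alpha_i^{-1}F(\vec t\,)\mid \vec t\in dom(F),\ t_j=s_j\text{ for all }j\ne i\}$, for $1\le i\le k$.
4. $F_i:=\{(t,v)\mid(\vec s\,[i\leftarrow t],\ \alpha_iv\beta_i)\in F\}$, for $1\le i\le k$.
5. $u_0:=\alpha_1$ and $u_i:=(\alpha_iF_i(s_i))^{-1}\alpha_{i+1}$, for $1\le i\le k$. **Fail** if one of these quotients is undefined.
6. **Return** $(u_0,F_1,u_1,\dots,F_k,u_k)$.

Lines 1–4 are always well defined, and each $F_i$ is a transformation with $s_i\in dom(F_i)$.

**Lemma 1.** *If $F$ has a decomposition, then $\mathsf{cut}(F)$ returns it. In particular, decompositions are unique.*

*Proof.* Let $F=u_0\tau_1u_1\cdots\tau_ku_k$ satisfy (1). The condition on prefixes, together with $\alpha_{k+1}=F(\vec s\,)$, gives
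$$\alpha_i=u_0\tau_1(s_1)u_1\cdots\tau_{i-1}(s_{i-1})u_{i-1}\qquad(1\le i\le k+1).$$
The set in line 3 is therefore $ran(\tau_i)\cdot w_i$, where $w_i=u_i\tau_{i+1}(s_{i+1})\cdots\tau_k(s_k)u_k$. Since $lcs(\tau_i)=\varepsilon$, we get $\beta_i=w_i$. So $F_i=\tau_i$, and line 5 recovers the words $u_i$. □

*Example 2.* Let $\sigma(g^n(c))=(ab)^n$ for $n\ge0$. The binary transformation $\sigma a\sigma$ has the decomposition $a\sigma'\sigma$, where $\sigma'(g^n(c))=(ba)^n$.

**Moving Letters** As the example shows, decomposition can create new transformations, and we must show that only finitely many arise. Let *similarity*, written $\sim$, be the least equivalence relation such that $F\sim aF$ and $F\sim Fa$ for all transformations $F$ and all letters $a\in\Delta$. Similar transformations have the same domain.

**Lemma 3.** *Let $k\ge1$ and $F\sim\sigma_1\cdots\sigma_k$. Then*

*(a) $F=\sigma'_1\cdots\sigma'_k$ for some $\sigma'_i\sim\sigma_i$;*

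*(b) $F$ has a decomposition with components $\tau_i\sim\sigma_i$.*

*Proof.* (a) It suffices to add or remove one letter. An added letter is absorbed by the first or last factor. Suppose that $aF=\sigma_1\cdots\sigma_k$. As $\varepsilon$ is not a value of $aF$, there is a least $j$ with $\varepsilon\notin ran(\sigma_j)$. For $i\le j$, every nonempty value of $\sigma_i$ begins with $a$, because the earlier factors can all take the value $\varepsilon$. Hence
$$F=\big(a^{-1}(\sigma_1a)\big)\cdots\big(a^{-1}(\sigma_{j-1}a)\big)\,\big(a^{-1}\sigma_j\big)\,\sigma_{j+1}\cdots\sigma_k .$$
The case $Fa=\sigma_1\cdots\sigma_k$ is the mirror image.

(b) Let $u_0=lcp(F)$. By (a), $u_0^{-1}F=\sigma'_1\cdots\sigma'_k$ with $\sigma'_i\sim\sigma_i$. Write $\sigma'_1=\tau_1v$ with $v=lcs(\sigma'_1)$. If $k=1$, then $u_0\tau_1v$ is the required decomposition. Otherwise, induction on $k$ gives a decomposition $v'\tau_2u_2\cdots\tau_ku_k$ of $\sigma'_2\cdots\sigma'_k$ with $\tau_i\sim\sigma'_i$. Then $F=u_0\tau_1(vv')\tau_2u_2\cdots\tau_ku_k$ satisfies (1). □

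**Lemma 4.** *Each similarity class of unary transformations has finitely many reduced members.*

*Proof.* Say that $\rho$ *shifts to* $\rho'$ if $\rho a=a\rho'$ for a letter $a$. In that case all nonempty values of $\rho$ begin with $a$, and $\rho'$ is obtained by moving this letter to the end of each of them.

Clearly $Core(a\sigma)=Core(\sigma)$. We claim that $Core(\sigma)$ equals or shifts to $Core(\sigma a)$. Removing the prefix $lcp(\sigma)$ changes neither core, so assume $lcp(\sigma)=\varepsilon$. If $lcp(\sigma a)=\varepsilon$ too, the cores are equal, because $lcs(\sigma a)=lcs(\sigma)a$. Otherwise $\varepsilon$ must be a value of $\sigma$, and $lcp(\sigma a)=a$. Then $\sigma$ and $a^{-1}(\sigma a)$ both take the value $\varepsilon$, so they are the two cores. This proves the claim.

Fix a reduced $\rho$. A reduced transformation is its own core. So, by the claim, every reduced member of the class of $\rho$ is joined to $\rho$ by a chain of shifts, taken forwards or backwards.

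Extend each nonempty value $x$ of $\rho$ to a sequence $\hat x:\mathbb Z\to\Delta$ of period $|x|$, with $x=\hat x(0)\cdots\hat x(|x|-1)$. For $j\in\mathbb Z$, obtain $\rho_j$ from $\rho$ by replacing each such $x$ with $\hat x(j)\cdots\hat x(j+|x|-1)$. A chain of shifts starts at $\rho_0=\rho$ and changes the index by one at each step. A step between $j$ and $j+1$ is possible only if all the sequences $\hat x$ agree at position $j$.

If all the $\hat x$ are equal, or there are none, then $\rho_j$ is periodic in $j$. Otherwise some $\hat x$ and $\hat y$ differ at one position, and hence at all positions congruent to it modulo $|x||y|$. These positions confine all chains to one bounded interval of indices. In both cases the chains reach finitely many transformations. □

**Residuals** The *residual* $p^{-1}\tau$ at a path $p$ is defined recursively. We put $\varepsilon^{-1}\tau=Core(\tau)$, and $(p\cdot(f,i))^{-1}\tau$ is the $i$-th component of the decomposition of $(p^{-1}\tau)^f$, if there is one. By induction, the domain of $p^{-1}\tau$ consists of the subtrees at $p$ of the trees in $dom(\tau)$.

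We call $\tau$ *sequential top-down* if it has a residual at every path of its domain. Equivalently, $\sigma^f$ has a decomposition for every residual $\sigma$ and every root symbol $f$ of $\sigma$. The *Myhill-Nerode index* of $\tau$ is its number of distinct residuals.

**Canonical Transducer** Let $\tau$ be sequential top-down and of finite index. The transducer $Can(\tau)$ has the residuals of $\tau$ as states. Its initial rule is the decomposition of $\tau$. For each state $\sigma$ and each root symbol $f$ of $\sigma$, its rule $\delta(\sigma,f)$ is the decomposition of $\sigma^f$. We identify transducers that differ only in the names of their states.

**Theorem 5 ([9, Theorem 6]).** *For a transformation $\tau$, the following are equivalent:*

1. *$\tau\in\mathcal{STW}$;*
2. *$\tau$ is sequential top-down and of finite Myhill-Nerode index;*
3. *$Can(\tau)$ exists and is the unique smallest eSTW for $\tau$.*

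*Proof.* $1\Rightarrow2$. Let $\tau=[\![M]\!]$, and let $\mathcal R$ be the set of reduced transformations similar to some $[\![M]\!]_q$. It contains $Core(\tau)$, and it is finite by Lemma 4. Take $\sigma\in\mathcal R$ with $\sigma\sim[\![M]\!]_q$, and a $k$-ary root symbol $f$ of $\sigma$. If $k=0$, the word $\sigma^f$ is its own decomposition. Otherwise, restrict the chain of one-letter steps from $\sigma$ to $[\![M]\!]_q$ to trees with root $f$. This gives
$$\sigma^f\sim[\![M]\!]_q^f=(u_0[\![M]\!]_{q_1}u_1)([\![M]\!]_{q_2}u_2)\cdots([\![M]\!]_{q_k}u_k),$$
where $\delta(q,f)=u_0q_1u_1\cdots q_ku_k$. By Lemma 3, $\sigma^f$ has a decomposition with components in $\mathcal R$. So all residuals exist and lie in $\mathcal R$.

$2\Rightarrow3$. Induction on trees gives $[\![Can(\tau)]\!]_\sigma=\sigma$ for every residual $\sigma$, domains included. So $Can(\tau)$ defines $\tau$ and is earliest.

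Let $M$ be any eSTW for $\tau$. Its rules are decompositions of $\tau$ and of the $[\![M]\!]_q^f$. By Lemma 1, the map $q\mapsto[\![M]\!]_q$ sends the reachable states of $M$ onto the residuals. It sends their rules and the initial rule onto the rules of $Can(\tau)$, with the same output words. Thus $M$ is at least as large as $Can(\tau)$. If the sizes are equal, all states are reachable and the map is a renaming.

$3\Rightarrow1$ is immediate. □

In particular, every STW has an equivalent eSTW.

## 4 Learning STWs

### 4.1 The learning model

We use the model of [9]. The learner receives a finite *sample* $S\subseteq T_\Sigma\times\Delta^*$ and a DTA $D$ for the domain. In polynomial time, it must either return a transducer consistent with $S$ or abstain by returning *Null*. Each target must have a *characteristic sample* of polynomial cardinality, such that the learner identifies the target from every sample of it that contains the characteristic one. Abstaining is allowed because deciding whether a consistent STW exists is NP-complete [9, Theorem 8], a fact that we do not use.

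**Theorem 6 ([9, Theorem 9]).** *The class $\mathcal{STW}$, represented by eSTWs, is learnable with abstain from polynomial time and data. More precisely, there is an algorithm $\mathsf{learner}$ with the following properties.*

*(i) For all $D$ and $S$, $\mathsf{learner}_D(S)$ runs in time polynomial in their sizes. It returns either Null or an eSTW $M$ with $S\subseteq[\![M]\!]$ and $dom([\![M]\!])\subseteq L(D)$.*

*(ii) Let $\tau\in\mathcal{STW}$. Suppose that $Can(\tau)$ has $n$ states, $r$ rules, and $m$ occurrences of states on right-hand sides, counting the initial rule. There is a set $C_\tau\subseteq\tau$ of at most $r+2mn$ examples such that $\mathsf{learner}_D(S)=Can(\tau)$ whenever $C_\tau\subseteq S\subseteq\tau$ and $L(D)=dom(\tau)$.*

The bound is at most quadratic in the size of any eSTW for $\tau$. For fixed $\Sigma$ it is $O(n^2)$, where $n$ is the Myhill-Nerode index.

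### 4.2 The Learning Algorithm

The learner builds its transducer depth first. A state is a pair of a transformation and a state of $D$. Two transformations *conflict* if they take different values on some tree in both domains. Let $d_0$ be the initial state of $D$.

**Algorithm 2**

$\mathsf{learner}_D(S)$:

1. Return *Null* unless $S$ is a nonempty function with $dom(S)\subseteq L(D)$.
2. Start with $Q$ and $\delta$ empty. Compute $init:=\mathsf{rule}(S;d_0)$, and let $M:=(\Sigma,\Delta,Q,init,\delta)$.
3. If every call $\mathsf{state}(R,d)$ returned a state $q$ with $R\subseteq[\![M]\!]_q$, return $M$. Otherwise return *Null*.

$\mathsf{rule}(R;d_1,\dots,d_k)$:

4. Compute $(u_0,R_1,u_1,\dots,R_k,u_k):=\mathsf{cut}(R)$. If this fails, the learner returns *Null*.
5. For $i=1,\dots,k$, let $q_i:=\mathsf{state}(R_i,d_i)$. Return $u_0q_1u_1\cdots q_ku_k$.

$\mathsf{state}(R,d)$:

6. If some $(R',d')\in Q$ has $L(d')=L(d)$ and $R'$ does not conflict with $R$, return the oldest such state.
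7. Add $q:=(R,d)$ to $Q$.
8. For each root symbol $f$ of $R$, in a fixed order, set $\delta(q,f):=\mathsf{rule}(R^f;d_1,\dots,d_k)$, where $d_1\cdots d_k$ is the rule of $D$ for $(d,f)$. Return $q$.

**Lemma 7.** *Algorithm 2 satisfies part (i) of Theorem 6.*

*Proof.* By induction, in every call $\mathsf{state}(R,d)$ the set $R$ is a transformation with $dom(R)\subseteq L(d)$. So the rule of $D$ needed in line 8 exists.

*Time.* Label the first call of $\mathsf{state}$ with the empty path. Below a call labeled $p$, label the $i$-th call made for the symbol $f$ with $p\cdot(f,i)$. The labels are distinct paths of trees in $dom(S)$, so the number of calls is linear in the size of $S$. Each argument is obtained from some of the examples of $S$ by taking subtrees and factors. Hence every step, including line 3, takes polynomial time.

*Consistency.* Suppose that $M$ is returned. By line 3, all its states have nonempty domains. Line 6 preserves the language $L(d)$, so induction on trees gives $dom([\![M]\!]_{(R,d)})\subseteq L(d)$. Hence $dom([\![M]\!])\subseteq L(D)$. Since $S$ is unary, Lemma 1 shows that the first cut returns a factorization $S=u_0R_1u_1$. Line 3 then gives $S\subseteq[\![M]\!]$.

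*Earliest form.* Consider a rule $u_0q_1u_1\cdots q_ku_k$ computed from $\mathsf{cut}(R)$, and put $\sigma_i=[\![M]\!]_{q_i}$. Line 3 and consistency give $R_i\subseteq\sigma_i$ and $R\subseteq u_0\sigma_1u_1\cdots\sigma_ku_k$. The choice of $\beta_i$ makes $lcs(R_i)=\varepsilon$, so $lcs(\sigma_i)=\varepsilon$. By line 5 of Algorithm 1,
$$\alpha_i=u_0\sigma_1(s_1)u_1\cdots\sigma_{i-1}(s_{i-1})u_{i-1}.$$
So the words $\alpha_i^{-1}R(\vec t\,)$, for the tuples $\vec t\in dom(R)$ that begin with $s_1,\dots,s_{i-1}$, are values of $\sigma_iu_i\cdots\sigma_ku_k$. Their longest common prefix is empty by the choice of $\alpha_i$. Thus every rule satisfies (1). Every state occurs on a right-hand side, so $M$ is earliest. □

### 4.3 A Characteristic Sample from a Single Run

We first observe that a cut depends on very few examples.

**Lemma 8.** *Every $k$-ary transformation $F$ has a nonempty subset $W(F)$ of at most $2k+1$ examples such that, whenever $W(F)\subseteq R\subseteq F$, the procedures $\mathsf{cut}(R)$ and $\mathsf{cut}(F)$ compute the same $\vec s$, $\alpha_i$ and $\beta_i$. If $\mathsf{cut}(F)$ succeeds, so does $\mathsf{cut}(R)$, with the same words $u_i$.*

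*Proof.* Given a language $L$ and $w\in L$, choose $w'\in L$ with $lcp\{w,w'\}$ as short as possible. Then every set between $\{w,w'\}$ and $L$ has the same longest common prefix. The same argument applies to suffixes.

Put $(\vec s,F(\vec s\,))$ in $W(F)$. This fixes the minimum $\vec s$ and the word $\alpha_{k+1}$, and it supplies a word $w$ in each set of lines 2 and 3 of Algorithm 1. One more example for each of $\alpha_1,\dots,\alpha_k,\beta_1,\dots,\beta_k$ supplies the corresponding $w'$. Finally, $u_0=\alpha_1$ and $u_i=(\alpha_{k+1}\beta_i^{-1})^{-1}\alpha_{i+1}$. □

**Running the Learner on the Target** Fix $\tau\in\mathcal{STW}$ and $D$ with $L(D)=dom(\tau)$. Every step of Algorithm 2 makes sense for infinite sets, so we may consider its run with $\tau$ in place of $S$. This run is used only in the analysis.

By Theorem 5, Lemma 1 and induction on the calls, every cut in this run returns a decomposition, and every call $\mathsf{state}(\sigma,d)$ receives a residual $\sigma$ with $dom(\sigma)=L(d)$. The last equality passes to the children because $dom(\sigma^f)=L(d_1)\times\dots\times L(d_k)$.

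Line 6 therefore tests equality of residuals, and the choice of $D$ has no influence on the run. The run is a depth-first traversal that creates each residual once and builds $Can(\tau)$. It calls $\mathsf{rule}$ exactly $r$ times and $\mathsf{state}$ exactly $m$ times.

**Addresses** The learner forms new arguments in only two ways, and both are inverse images:
$$R^f=e_f^{-1}(R),\quad\text{where}\quad e_f(\vec t,v)=(f(\vec t\,),v),$$
$$R_i=e_i^{-1}(R),\quad\text{where}\quad e_i(t,v)=(\vec s\,[i\leftarrow t],\ \alpha_iv\beta_i).$$
Hence, in a run on any input $X$, each call has an argument of the form $e^{-1}(X)$, where $e$ is the composition of these maps along the recursion stack. We call $e$ the *address* of the call.

**The Sample** In the run on $\tau$, we mark examples as follows.

- In each call of $\mathsf{rule}$ with argument $F$, mark the examples of $W(F)$.
- In each call $\mathsf{state}(\sigma,d)$, and for each state $(\sigma',d')$ already in $Q$ such that $\sigma'$ conflicts with $\sigma$, choose a tree $t$ with $\sigma(t)\ne\sigma'(t)$. Mark $(t,\sigma(t))$ in this call, and mark $(t,\sigma'(t))$ in the call that created $(\sigma',d')$.

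Let $C_\tau\subseteq\tau$ be the set of all $e(z)$, where $z$ is marked in a call with address $e$. The arities of the $r$ rules sum to $m$, so there are at most $r+2m$ marks of the first kind. There are at most $2m(n-1)$ marks of the second kind. Hence $|C_\tau|\le r+2mn$.

**Lemma 9.** *If $C_\tau\subseteq S\subseteq\tau$, then $\mathsf{learner}_D(S)=Can(\tau)$.*

*Proof.* The sample passes line 1. We show by induction on the steps that the runs on $S$ and on $\tau$ make the same calls, with the same addresses and states of $D$, and build the same rules. Here the states in $Q$ are identified by their order of creation.

Suppose that the runs agree up to a call with address $e$. Its argument is $R=e^{-1}(S)$ in one run and $F=e^{-1}(\tau)$ in the other. Since $C_\tau\subseteq S\subseteq\tau$,
$$\{\text{examples marked in this call}\}\ \subseteq\ R\ \subseteq\ F.\tag{2}$$

For a call of $\mathsf{rule}$, Lemma 8 gives the same words $u_i$ and the same maps $e_i$ in both runs.

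For a call of $\mathsf{state}$, each comparison in line 6 has the same outcome in both runs. The test $L(d')=L(d)$ is the same. If two residuals do not conflict, neither do their subsets. If they do conflict, the two marked examples show the conflict in the run on $S$, by (2) for this call and for the earlier one.

If a state is created, $R$ and $F$ have the same root symbols. Indeed, $R\subseteq F$, and for each root symbol $f$ of $F$ the run on $\tau$ marks some $z\in W(F^f)$ in a call with address $e\circ e_f$. Then $e(e_f(z))\in S$, so $e_f(z)\in R$.

Thus both runs build $Can(\tau)$. Finally, line 3 succeeds, because in each call of $\mathsf{state}$ the returned state computes the residual $F$, which contains $R$ by (2). □

Lemma 7, Lemma 9 and the bound on $|C_\tau|$ prove Theorem 6.

## 5 Conclusion

We have proved the Myhill-Nerode characterization and the learnability of STWs from the definitions. Periodicity of words is needed only once, in Lemma 4, to show that there are finitely many residuals. The characteristic sample then comes from the form of the learner: its arguments are inverse images of the input, and each minimum, common prefix, common suffix or conflict that it finds has a witness of at most two examples.

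It would be interesting to know whether the same method applies to linear tree-to-word transducers [1, 2], where the learner must also find the order in which the children are output.
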